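\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\eps}{\bm{\epsilon}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{On Uniqueness in 2D Phase Retrieval\\ from One Additional Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval asks for a signal given only its Fourier magnitude or, equivalently, its autocorrelation. The problem typically has many solutions in 1D and essentially one in 2D. Kogan, Eldar and Oron connected these facts by showing that almost every real square matrix is determined, up to trivial ambiguities, by the 1D autocorrelation of its concatenated rows and one corner entry of its 2D autocorrelation. We give a short, self-contained proof of their theorem. All nontrivial ambiguities are collected in one symmetric function of the zeros of the signal. The Cauchy--Schwarz inequality shows that this function is positive when every zero equals $2$, and it follows that the exceptional signals lie on an algebraic hypersurface. A brief further argument proves their conjecture that any of the other additional constraints may replace the corner entry.
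\end{abstract}

\section{Introduction}

Detectors in optics, crystallography and astronomy often record the magnitude of a Fourier transform and lose its phase \cite{survey}. How much is lost depends on the dimension. In 1D, zeros of the polynomial associated with a signal can be reflected in the unit circle without changing the data, so there may be exponentially many solutions \cite{H64,BS79,BP15}. In 2D, almost every polynomial is irreducible, and almost every signal is therefore determined up to trivial ambiguities \cite{BS79,HM82}.

Kogan, Eldar and Oron \cite{KEO} showed that very little of the 2D data is needed to account for this difference. They wrote the problem for a real $N\times N$ matrix as a 1D problem with $(N-1)^2$ additional constraints. Their main theorem says that one particular constraint already gives uniqueness for almost all signals, and they conjectured that the other constraints do so as well.

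The only earlier proof of this theorem that we know is the original one. It builds on the work of Beinert and Plonka \cite{BP18} on complex signals with one entry of known modulus. The constraint is first expressed through the zeros of the signal by Vieta's formulas. Each pattern of reflected zeros is then tested on a family of points adapted to it, using an asymptotic expansion and a comparison of binomial coefficients. Finally, the zeros are parametrized separately for each possible number of nonreal pairs, and the exceptional parameters are shown to form a null set. Passing from zeros back to signals takes a change of variables, as in \cite[Theorem 3.4]{BP18}. In related work, Edidin \cite{E19} used semi-algebraic geometry and the action of signed permutations on the zeros to show that one uniquely recoverable signal can certify generic uniqueness on a variety of signals.

Here we keep the use of Vieta's formulas from \cite{KEO,BP18} and the idea of a test point from \cite{KEO,E19}, and replace the rest by two observations. First, the single point $(2,\dots,2)$ tests all patterns at once, because it is an equality case of the Cauchy--Schwarz inequality. Second, the product of the conditions over all patterns is symmetric in the zeros, so it is a rational function of the signal itself. This is the classical device behind the discriminant. The resulting proof needs no asymptotics, no distinction between real and nonreal zeros, and no transfer of measure.

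Section~\ref{sec:pr} fixes notation and describes the 1D ambiguities, and Section~\ref{sec:vec} passes from matrices to vectors. Section~\ref{sec:main} states, proves and illustrates the theorem. The Appendix, which that proof does not use, settles the conjecture.

\section{The 1D and 2D Problems}
\label{sec:pr}

All signals are real and are extended by zero outside their index range. Sufficiently oversampled Fourier magnitudes carry the same information as the autocorrelation, so we work only with the latter.

\subsection{The 1D Problem}

Let $\bx=(x[0],\dots,x[n])$ and $P_\bx(z)=\sum_t x[t]z^t$. The autocorrelation $\br=\bx\star\bx$ is given by $r[\ell]=\sum_t x[t]x[t+\ell]$, or equivalently by
\begin{equation}
\label{eq:r}
\sum_\ell r[\ell]z^\ell=P_\bx(z)P_\bx(1/z).
\end{equation}
It does not change if $\bx$ is negated or replaced by its reversal $\tilde\bx=(x[n],\dots,x[0])$. We call $\pm\bx$ and $\pm\tilde\bx$ the \emph{trivial} solutions of $\by\star\by=\br$.

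The remaining solutions have a classical description \cite{H64,BS79,BP15}, whose proof we include. For a sign vector $\eps\in\{\pm1\}^n$, write $\bg^{\eps}=(\gamma_1^{\epsilon_1},\dots,\gamma_n^{\epsilon_n})$. Call $\eps$ \emph{mixed} if it contains both signs.

\begin{proposition}
\label{prop:flip}
Suppose that $x[0]x[n]\neq0$, and let $\bg=(\gamma_1,\dots,\gamma_n)$ list the complex zeros of $P_\bx$ with multiplicity. If $\by\in\mathbb{R}^{n+1}$ is a nontrivial solution of $\by\star\by=\bx\star\bx$, then the zeros of $P_\by$ are $\bg^{\eps}$ for some mixed $\eps$.
\end{proposition}

\begin{proof}
Since $y[0]y[n]=r[n]=x[0]x[n]\ne0$, the polynomial $P_\by$ has $n$ zeros $\beta_1,\dots,\beta_n$, all nonzero. By \eqref{eq:r}, the $2n$ numbers $\beta_i^{\pm1}$ agree with the $2n$ numbers $\gamma_i^{\pm1}$, counting multiplicity. Thus the pair $\{\beta_1,\beta_1^{-1}\}$ equals some pair $\{\gamma_i,\gamma_i^{-1}\}$. Deleting it from both lists and repeating gives $\bb=\bg^{\eps}$ after reordering. If $\eps$ were not mixed, $\by$ would be a multiple of $\bx$ or $\tilde\bx$. The multiplier would be $\pm1$ because $\|\by\|^2=r[0]=\|\bx\|^2$, so $\by$ would be trivial.
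\end{proof}

\subsection{The 2D Problem}

For an $N\times N$ matrix $\bX$ with indices starting at $0$, the data form the 2D autocorrelation $\bR=\bX\star\bX$, where
\begin{equation}
\label{eq:R}
R(i,j)=\sum_{p,q}X(p,q)X(p+i,q+j).
\end{equation}
These values do not change if $\bX$ is negated or rotated by $180^\circ$.

\section{Vectorizing the 2D Problem}
\label{sec:vec}

Following \cite{KEO}, let $\bx=\mathrm{vec}(\bX^T)$, so that $x[pN+q]=X(p,q)$ for $0\le p,q\le N-1$. Reversing $\bx$ rotates $\bX$ by $180^\circ$. Two entries at offset $(i,j)$ in $\bX$ are at offset $iN+j$ in $\bx$, and hence
\begin{equation}
\label{eq:rR}
r[\ell]=\sum_{iN+j=\ell}R(i,j).
\end{equation}
For $\ell\ge0$, this sum has one term with $i\ge0$ and $0\le j\le N-1$, and at most one further term, whose indices satisfy
\begin{equation}
\label{eq:range}
1\le i\le N-1,\qquad 1-N\le j\le-1.
\end{equation}
Since $R(-i,-j)=R(i,j)$, knowing $\bR$ amounts to knowing $\br$ and the $(N-1)^2$ entries indexed by \eqref{eq:range}. These entries are the additional constraints. The corner entry among them is a single product:
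\begin{equation}
R(N-1,1-N)=x[N-1]\,x[N^2-N].
\end{equation}

\section{Removing the Ambiguities}
\label{sec:main}

We can now state the main result of \cite{KEO}. We give it with a slightly stronger description of the exceptional set, which the proof provides at no cost.

\begin{theorem}
\label{thm:main}
Let $\bX$ be a real $N\times N$ matrix, $\bx=\mathrm{vec}(\bX^T)$, $\bR=\bX\star\bX$ and $\br=\bx\star\bx$. For almost every $\bx\in\mathbb{R}^{N^2}$, the only solutions of
\begin{equation}
\label{eq:problem}
\begin{aligned}
&\text{find} && \by\in\mathbb{R}^{N^2}\\
&\text{subject to} && \by\star\by=\br,\\
& && y[N-1]\,y[N^2-N]=R(N-1,1-N)
\end{aligned}
\end{equation}
are $\pm\bx$ and $\pm\tilde\bx$. More precisely, all exceptional $\bx$ lie in the zero set of one nonzero polynomial.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

For $N=1$ the claim is clear from $r[0]=x[0]^2$. Let $N\ge2$, and put $n=N^2-1$ and $k=N-1$. Then $0<k<n$, and the constraint prescribes $y[k]y[n-k]$.

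\emph{Step 1: One equation for all ambiguities.}
For a $k$-element set $I\subset\{1,\dots,n\}$, put $\beta_I=\prod_{i\in I}\beta_i$. Summing over all such sets, define
\begin{align}
f(\bb)&=\Big(\sum_I\beta_I\Big)\Big(\sum_I\beta_I^{-1}\Big),\\
D(\bg)&=\prod_{\eps\ \mathrm{mixed}}\big(f(\bg^{\eps})-f(\bg)\big).\label{eq:D}
\end{align}
If $y[0]y[n]\neq0$ and $P_\by$ has zeros $\bb$, then
\[
P_\by(z)=y[n]\prod_i(z-\beta_i)=y[0]\prod_i(1-z/\beta_i).
\]
Reading $y[n-k]$ from the first product and $y[k]$ from the second gives
\begin{equation}
\label{eq:vieta}
y[k]y[n-k]=y[0]y[n]\,f(\bb).
\end{equation}
Now suppose that $x[0]x[n]\ne0$, that $P_\bx$ has zeros $\bg$, and that \eqref{eq:problem} has a nontrivial solution $\by$. Since $y[0]y[n]=x[0]x[n]$, Proposition~\ref{prop:flip} and \eqref{eq:vieta} give $f(\bg^{\eps})=f(\bg)$ for some mixed $\eps$. Hence $D(\bg)=0$.

\emph{Step 2: $D$ is not identically zero.}
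For positive $\beta_1,\dots,\beta_n$, the Cauchy--Schwarz inequality gives
\begin{equation}
f(\bb)\ge\binom nk^2,
\end{equation}
with equality exactly when all the $\beta_I$ are equal. This happens exactly when all the $\beta_i$ are equal: as $0<k<n$, any $i\ne j$ admit a set $I$ containing $i$ but not $j$, and exchanging $i$ for $j$ multiplies $\beta_I$ by $\beta_j/\beta_i$. Take $\bg=(2,\dots,2)$. Its entries are equal, while $\bg^{\eps}$ contains both $2$ and $1/2$ for every mixed $\eps$. So every factor in \eqref{eq:D} is positive, and $D(2,\dots,2)>0$.

\emph{Step 3: From zeros to coefficients.}
Since $f$ is symmetric, permuting the $\gamma_i$ only permutes the factors of $D$. Thus, for a large integer $M$, the function $(\gamma_1\cdots\gamma_n)^MD(\bg)$ is a nonzero symmetric polynomial with real coefficients. By the fundamental theorem of symmetric polynomials, it is a real polynomial in the coefficients of $\prod_i(z-\gamma_i)=P_\bx(z)/x[n]$. That is,
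\begin{equation}
(\gamma_1\cdots\gamma_n)^MD(\bg)=\frac{G(\bx)}{x[n]^d}
\end{equation}
for a fixed nonzero real polynomial $G$ and a fixed integer $d$. By Step~1, every exceptional $\bx$ satisfies $x[0]\,x[n]\,G(\bx)=0$. The zero set of a nonzero real polynomial has Lebesgue measure zero, which completes the proof.\hfill$\square$

\medskip
Only Step~2 depends in an essential way on the choice of the corner entry. In the Appendix we replace that step and obtain the statement conjectured in \cite[Section IV-A]{KEO}.

\begin{theorem}
\label{thm:all}
Fix any $(i,j)$ satisfying \eqref{eq:range}. Theorem~\ref{thm:main} remains true if the last constraint in \eqref{eq:problem} instead requires the matrix corresponding to $\by$ to have 2D autocorrelation $R(i,j)$ at offset $(i,j)$.
\end{theorem}

\subsection{An Example}

For $N=2$ we have
\[
f(\bb)=(\beta_1+\beta_2+\beta_3)(\beta_1^{-1}+\beta_2^{-1}+\beta_3^{-1}).
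\]
The test point corresponds to $P_\bx(z)=(z-2)^3$, and inverting one zero gives $P_\by(z)=(z-2)^2(2z-1)$. The two matrices are
\[
\begin{pmatrix}-8&12\\-6&1\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}-4&12\\-9&2\end{pmatrix}.
\]
Both have $(r[0],\dots,r[3])=(245,-174,60,-8)$. However, $f(2,2,2)=9$ while $f(2,2,1/2)=27/2$. In agreement with \eqref{eq:vieta}, their values of $R(1,-1)$ are $-72$ and $-108$, so the constraint separates them.

Exceptional signals do exist. The vectors $(6,3,2,1)$ and $(3,6,1,2)$ are not trivially related, yet both have $(r[0],\dots,r[3])=(50,26,15,6)$ and $R(1,-1)=6$.

\section{Conclusion}

The uniqueness theorem of Kogan, Eldar and Oron reduces to the nonvanishing of one symmetric function, and the Cauchy--Schwarz inequality verifies this at a signal with a single repeated zero. The exceptional signals are therefore confined to a hypersurface. The same reduction shows that each of the $(N-1)^2$ additional constraints suffices on its own.

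\appendix

We prove Theorem~\ref{thm:all}. Put $n=N^2-1$ and $\ell=iN+j\ge1$. By \eqref{eq:R}, the new constraint prescribes
\[
c(P_\by)=\sum_{t=0}^{n-\ell}w_t\,y[t]y[t+\ell],
\]
where $w_t=1$ if $(t\bmod N)\ge -j$ and $w_t=0$ otherwise. These weights are not all equal, since $w_0=0$, $w_{-j}=1$ and $-j\le n-\ell$.

Redefine $f(\bb)=c(P)/P(0)$, where $P(z)=\prod_{s=1}^n(z-\beta_s)$, and define $D$ by \eqref{eq:D}. Then $f$ is a real symmetric polynomial divided by $\beta_1\cdots\beta_n$. Because $c$ is a quadratic form,
\begin{equation}
\label{eq:vieta2}
c(P_\by)=y[0]y[n]\,f(\bb)
\end{equation}
whenever $y[0]y[n]\ne0$ and $P_\by$ has zeros $\bb$. With \eqref{eq:vieta2} in place of \eqref{eq:vieta}, Steps~1 and~3 apply unchanged. It remains to show that $D$ is not identically zero.

Suppose it is. Then one of its factors vanishes identically, so the set
\[
H=\{\eps\in\{\pm1\}^n:\ f(\bg^{\eps})=f(\bg)\text{ identically in }\bg\}
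\]
contains a mixed vector $\eps$. The set $H$ is closed under entrywise multiplication and, since $f$ is symmetric, under permutations. Multiply $\eps$ by a copy of itself in which one $+1$ and one $-1$ have been exchanged. The product has exactly two negative entries, so $(-1,-1,1,\dots,1)\in H$. In particular,
\begin{equation}
\label{eq:two}
f(a,1,\gamma_3,\dots,\gamma_n)=f(1/a,1,\gamma_3,\dots,\gamma_n).
\end{equation}

Let $a\ne0$ be real, and let $Q$ be a real polynomial of degree $n-1$ with $Q(1)=0$ and $Q(0)\neq0$. The product of the constant and leading coefficients is the same for $(z-a)Q$ as for $(1-az)Q$. Hence \eqref{eq:vieta2} and \eqref{eq:two} give
\[
c\big((z-a)Q\big)=c\big((1-az)Q\big).
\]
By continuity in $a$ and $Q$, we get $c(zQ)=c(Q)$ for every real $Q$ of degree at most $n-1$ with $Q(1)=0$. Taking $Q=z^t-z^{t+\ell}$ yields $w_{t+1}=w_t$ for $0\le t<n-\ell$. All the weights are then equal, a contradiction.\hfill$\square$

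\begin{thebibliography}{9}

\bibitem{survey}
Y.~Shechtman, Y.~C. Eldar, O.~Cohen, H.~N. Chapman, J.~Miao, and M.~Segev, ``Phase retrieval with application to optical imaging: A contemporary overview,'' \emph{IEEE Signal Process. Mag.}, vol.~32, no.~3, pp. 87--109, 2015.

\bibitem{H64}
E.~M. Hofstetter, ``Construction of time-limited functions with specified autocorrelation functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, no.~2, pp. 119--126, 1964.

\bibitem{BS79}
Y.~M. Bruck and L.~G. Sodin, ``On the ambiguity of the image reconstruction problem,'' \emph{Opt. Commun.}, vol.~30, no.~3, pp. 304--308, 1979.

\bibitem{BP15}
R.~Beinert and G.~Plonka, ``Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes,'' \emph{J. Fourier Anal. Appl.}, vol.~21, no.~6, pp. 1169--1198, 2015.

\bibitem{HM82}
M.~H. Hayes and J.~H. McClellan, ``Reducible polynomials in more than one variable,'' \emph{Proc. IEEE}, vol.~70, no.~2, pp. 197--198, 1982.

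\bibitem{KEO}
D.~Kogan, Y.~C. Eldar, and D.~Oron, ``On the 2D phase retrieval problem,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~4, pp. 1058--1067, 2017; arXiv:1605.08487.

\bibitem{BP18}
R.~Beinert and G.~Plonka, ``Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~45, no.~3, pp. 505--525, 2018; arXiv:1604.04493.

\bibitem{E19}
D.~Edidin, ``The geometry of ambiguity in one-dimensional phase retrieval,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~3, no.~4, pp. 644--660, 2019; arXiv:1811.06963.

\end{thebibliography}
\end{document}
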